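# "Go with the winners" on random layered graphs: a characterization and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimitriou and Impagliazzo showed that "Go with the winners" finds an optimum of a random layered search graph when its layers are balanced and its levels shrink by a factor less than the degree $e$. We replace these hypotheses by one parameter $\beta$, which compares the sizes of the levels with the basin of the optimum. For every tree decomposition and almost all graphs, a variant of their algorithm succeeds in a number of steps polynomial in $\beta$, the height and the degrees. If the layers are balanced and the levels do not grow, the variant is optimal among all local algorithms, up to a polynomial. For such graphs and constant $e\ge2$, it takes polynomial time for every constant shrinking factor below $e(\sqrt e+\sqrt{e-1})^2$. This value is sharp: from it onwards, every local algorithm needs exponential time when the tree is a path.

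## 1 Introduction

Local search heuristics improve solutions by small random changes, and it is seldom known which feature of a search space decides whether they succeed. Dimitriou and Impagliazzo [DI96] proposed a random model in which to study this. Solutions are grouped into layers, the layers form a tree of height $h$, and each solution is joined to $e$ random solutions of the parent layer.

Their main theorem assumes that every layer holds a $1/p$ share of its level and is larger than its children together. It also assumes that consecutive levels differ in size by a factor less than $e$. It concludes that "Go with the winners" reaches the deepest level with $O((e+h)^2h^8p^2\ln h)$ particles.

They asked for a minimal set of conditions, and whether such conditions are necessary for other local algorithms. They also asked for a form of expansion that holds in their random graphs and suffices for the algorithm. We address these questions within their model, as follows.

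1. **No hypothesis on the tree.** With longer random walks, the algorithm succeeds on almost all graphs in a number of steps polynomial in $h$, $e$ and a bottleneck parameter $\beta$ (Theorem 1).
2. **A form of expansion.** The proof goes through a deterministic property, basin expansion. Together with bounds on $\beta$ and on the degrees, it guarantees success (Theorem 2).
3. **A converse.** Suppose that every layer holds a $1/p$ share of its level and that the levels do not grow. Then every local algorithm needs $\Omega(\beta/(ep^2))$ queries (Theorem 3). So if any local algorithm takes polynomial time on such a distribution, "Go with the winners" does too.
4. **A sharp threshold.** Under the same two assumptions, and for constant $e\ge 2$, the permitted shrinking factor rises from $e$ to any constant below
$$\rho(e)=e\,(\sqrt e+\sqrt{e-1})^2 .$$
For $e=3$ this replaces $3$ by $29.69\ldots$. At $\rho(e)$ and above, all local algorithms need exponential time if the tree is a path (Theorem 4).

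The polynomial in Theorem 1 has high degree, and we have not optimized it. Under the hypotheses of [DI96], the same method shows that their unmodified algorithm needs only $O(ph^3)$ particles for constant success probability (Theorem 5).

## 2 Go with the winners strategy

A layered search graph $G$ has levels $V_0,\dots,V_h$, where $h\ge1$, and its edges join consecutive levels. Deeper levels hold better solutions, and the goal is to reach $V_h$. Let $G_d$ be the subgraph induced by $V_d\cup\dots\cup V_h$. The *down degree* $\mathrm{dn}(x)$ is the number of neighbors of $x$ on the next deeper level.

Aldous and Vazirani [AV94] introduced the strategy for trees, and [DI96] adapted it to layered graphs. We use the following version.

**Algorithm GWW$(B,t)$**

- *Stage 0.* Put $B$ particles on independent uniform nodes of $V_0$.
- *Stage $d$, for $d=1,\dots,h$.* The particles are on $V_{d-1}$. If all have down degree zero, fail. Otherwise do the following.
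  - *Redistribution.* Create $B$ new particles. Each independently copies an old one, chosen with probability proportional to its down degree.
  - *Randomization.* Each new particle takes an independent simple random walk in $G_{d-1}$ until it has returned to $V_{d-1}$ exactly $t$ times. One further step takes it to $V_d$.

The algorithm succeeds as soon as a particle touches $V_h$. A *step* is one move of one particle.

For $t=0$ this is the algorithm in the main theorem of [DI96]. Their Section 5 adds a walk confined to two levels. Their later paper [DI98] works with the subgraphs of all solutions that pass a threshold, as we do. It proves success when these subgraphs have "local expansion" and shrink by at most a polynomial factor. In the sparse random model these subgraphs have many isolated nodes and small components. Our condition concerns only large subsets of one basin.

The algorithm is also an instance of sequential Monte Carlo. Bounds for multimodal targets appear in [Sch12, MS22, LS24], under mixing assumptions inside the modes. Golowich et al. [G+26] give bounds in terms of divergences between ideal and approximate intermediate distributions. These results do not determine when their hypotheses hold in the present model. To our knowledge, neither a converse nor a threshold was known for it.

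Section 3 defines the model. Sections 4 and 5 prove the upper bound, Section 6 the converse, and Section 7 the threshold.

## 3 Assumptions

Let $T$ be a rooted forest of height $h$ whose vertices are disjoint nonempty sets, called *layers*. The level $V_d$ is the union of the layers at depth $d$, and $n_d=|V_d|$. Fix integers $e_1,\dots,e_h\ge1$, and put $\bar e=\max_d e_d$ and $m_d=e_dn_d$.

In the random graph $G$, each node of depth $d\ge1$ independently chooses a uniform $e_d$-element subset of its parent layer and is joined to it. Parent layers must be large enough for this. Thus $m_d$ edges join $V_{d-1}$ to $V_d$, and they are independent of $G_d$.

The four conditions of [DI96], with strict inequalities relaxed, are these.

1. Every layer $C$ at depth $d$ has $|C|\ge n_d/p$.
2. Every node at depth $d$ has $e_d$ neighbors in its parent layer. (There, $e_d\ge3$.)
3. Every layer is at least as large as its children together.
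4. $n_{d-1}/n_d\le e_d$ for every $d$.

Condition 2 is part of the model, and we assume the others only where stated. Of Condition 3 we use only the consequence

3′. $n_0\ge n_1\ge\dots\ge n_h$.

For a nonempty $Z\subseteq V_h$, the *basin* $U_d$ is the set of nodes of $V_d$ that are joined to $Z$ by a path in $G_d$. In particular $U_h=Z$, and no $U_d$ is empty. Put $N_d=\max\{n_j:j\ge d-1\}$ and
$$\beta(Z)=\max_{0\le d\le h}\frac{N_d}{|U_d|},\qquad \beta(G)=\min\{\beta(Z): Z\text{ a layer at depth }h\}.$$
Under Condition 3′ we have $N_0=n_0$, and $N_d=n_{d-1}$ for $d\ge1$.

If $Z$ is a layer, its *branch* is the sequence of ancestors $C_0,\dots,C_h=Z$. The basin $U_d$ lies in $C_d$ and is determined by $G_d$.

We write $\operatorname{av}_d(g)$ for the average of a function $g$ over $V_d$, and $z_+=\max(z,0)$. The letter $e$ always denotes a degree.

## 4 Probabilistic analysis

Our main result follows. The notation $\tilde O$ hides powers of $\log(2hb/\delta)$.

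**Theorem 1** *Let $T$ and the degrees be arbitrary, and let $b\ge1$ and $0<\delta<1$. There are $B=\tilde O(hb^2)$ and $t=\tilde O(\bar e^2h^5b^{11})$, depending only on $h,\bar e,b,\delta$, for which all but a $\delta$ fraction of the graphs $G$ have the following property. If $\beta(G)\le b$, then GWW$(B,t)$ reaches $V_h$ within $\tilde O(\bar e^3h^8b^{16})$ steps with probability at least $4/5$.*

Independent repetitions raise the success probability as usual.

The parameter $\beta$ measures only connectivity, and a connected graph can be very hard for a random walk to cross. The idea is that one more level of random edges turns connectivity into expansion. Flaxman [Fla07] and Krivelevich, Reichman and Samotij [KRS15] showed this effect for connected graphs with added random edges. We follow the method of [KRS15], a union bound over the few sets with small boundary.

**Definition 1** *Let $b,\Delta\ge1$ and $0<v\le1$. Put $K=b\Delta$ and $\gamma=1/(16hK)$. A nonempty set $Z\subseteq V_h$ is $(b,\Delta,v)$-good if $\beta(Z)\le b$ and the following hold for $1\le d\le h$.*

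*(E) Basin expansion. Let $X$ be a set of nodes of $G_{d-1}$ that contains all of $Z$ or none of it, and let $\partial X$ be the set of edges of $G_{d-1}$ leaving $X$. Then*
$$\min(|U_d\cap X|,\,|U_d\setminus X|)\le\gamma|U_d|+|\partial X|/v .$$

*(D) Few large degrees.*
$$\sum_{x\in U_{d-1}}(\mathrm{dn}(x)-\Delta e_d)_+\le \frac{m_d}{4hb}.$$

The term $\gamma|U_d|$ exempts small sets, as in the $s$-conductance of Lovász and Simonovits [LS93].

### 4.1 Analysis

Set
$$\delta'=\frac{\delta}{2hb},\qquad \Delta=\Big\lceil 6b+\log_2\frac{4hb}{\delta'}\Big\rceil,\qquad a=\frac{\gamma}{64b},\qquad \Lambda=2\ln\frac{3}{a\delta'},\qquad v=\frac a\Lambda .$$

**Lemma 1** *With probability at least $1-\delta$, every layer $Z$ at depth $h$ with $\beta(Z)\le b$ is $(b,\Delta,v)$-good.*

**Proof:** Call $Z$ *eligible* if its branch satisfies $|C_d|\ge N_d/b$ for all $d$. This depends only on $T$, and it is necessary for $\beta(Z)\le b$. An eligible layer has at least $n_h/b$ nodes, so there are at most $b$ of them. Apply Lemmas 2 and 3 below to each eligible layer and each $d$. The total failure probability is at most $2hb\delta'=\delta$. $\square$

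**Lemma 2** *For eligible $Z$ and $1\le d\le h$, the probability that $|U_d|\ge N_d/b$ and (E) fails at level $d$ is at most $\delta'$.*

**Proof:** For $d=h$ the left side of (E) is zero, so let $d<h$. Condition on $G_d$, put $u=|U_d|$ and $c=|C_{d-1}|$, and suppose $u\ge N_d/b$. This and eligibility give $1/b\le c/u\le b$.

Contract $Z$ to one vertex of $G_d$ and take a spanning tree of its component. A tour around the tree uses each tree edge twice and visits all of $U_d$. List $U_d$ in order of first visit.

Suppose $X$ violates (E). It divides $U_d$ into parts $Y,Y'$, both larger than $\gamma u$, and $|\partial X|<vu/2$. Whenever the list switches between $Y$ and $Y'$, the tour crosses $\partial X$. So there is at least one switch, and there are fewer than $vu$. We may therefore assume $vu>1$. The number of unordered partitions with so few switches is at most
$$\sum_{i\le vu}\binom ui\le(3/v)^{vu}.$$
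This family of partitions is determined by $G_d$.

Fix one such partition with both parts larger than $\gamma u$. Let each node of $U_d$ mark a uniformly random one of its neighbors in $C_{d-1}$. The marks are independent and uniform. A given node is marked from $Y$ with probability $1-(1-1/c)^{|Y|}\ge |Y|/(c+u)$, and likewise for $Y'$. The expected number of nodes marked from both parts is thus at least
$$\frac{c\,|Y||Y'|}{(c+u)^2}\ge\frac{\gamma u}{2}\cdot\frac{cu}{(c+u)^2}\ge\frac{\gamma u}{8b}.$$

For independently thrown balls, increasing functions of the contents of distinct bins are negatively associated, and sums of negatively associated indicators obey the Chernoff bounds [DR98]. Hence at least $\gamma u/(16b)$ nodes are marked from both parts, except with probability $\exp(-au)$. Each such node supplies its own edge of $\partial X$, for every $X$ that induces the partition. This contradicts $|\partial X|<vu/2$.

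Since $\ln\Lambda\le\Lambda/2$, the union bound gives a failure probability of at most
$$\exp\big(vu\,(\ln(3\Lambda/a)-\Lambda)\big)\le(\delta')^{vu}\le\delta'. \qquad\square$$

**Lemma 3** *For eligible $Z$ and $1\le d\le h$, property (D) fails at level $d$ with probability at most $\delta'$.*

**Proof:** For $x\in C_{d-1}$, the variable $\mathrm{dn}(x)$ is binomial with mean $\mu\le m_d/|C_{d-1}|\le be_d$. Let $Y$ be the same binomial with one trial removed. Then
$$\mathbb E\,(\mathrm{dn}(x)-\Delta e_d)_+\le\mathbb E\big[\mathrm{dn}(x)\,\mathbf 1\{\mathrm{dn}(x)>\Delta e_d\}\big]=\mu\Pr[Y\ge\Delta e_d]\le\mu2^{-\Delta}.$$
The last step is the Chernoff bound $\Pr[Y\ge r]\le2^{-r}$, valid for $r\ge6\,\mathbb EY$. Summing over $C_{d-1}$ shows that the left side of (D) has mean at most $m_d2^{-\Delta}$. By Markov's inequality, (D) fails with probability at most $4hb\,2^{-\Delta}\le\delta'$. $\square$

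Our parameters satisfy $K=\tilde O(b^2)$, $1/\gamma=\tilde O(hb^2)$ and $1/v=\tilde O(hb^3)$. Theorem 1 now follows from Lemma 1 and Theorem 2 below.

## 5 Combinatorial properties

In this section $G$ is any fixed layered graph in which every node of $V_d$, $d\geq1$, has $e_d\ge 1$ neighbors in $V_{d-1}$.

**Theorem 2** *Suppose $G$ has a $(b,\Delta,v)$-good set $Z$. If $B\ge320K(h+1)$ and $t\ge2hb\bar e^2/(v\gamma)^2$, then GWW$(B,t)$ reaches $V_h$ within $480Kh^2\bar e\,bBt$ steps with probability at least $4/5$.*

Unlike the expansion assumed in Section 5 of [DI96], property (E) allows every bipartite graph between two levels to be disconnected. It also asks for no expansion outside the basin of $Z$.

### 5.1 Analysis

We let the $t$ excursions of each randomization phase take place in the multigraph obtained by contracting $Z$ to one vertex. We also let the algorithm continue after touching $V_h$. Nothing changes before the first visit to $V_h$, so it suffices that this modified process completes stage $h$ in the stated time.

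Consider stage $d$. Let $A=\{x\in V_{d-1}:\mathrm{dn}(x)>0\}$ and $\pi(x)=\mathrm{dn}(x)/m_d$. Every deeper node has a path to $A$. The walk observed at its visits to $A$ is a Markov chain $P$ that is reversible with respect to $\pi$. By Kac's formula, an excursion started from $\pi$ has mean length $2|E(G_{d-1})|/m_d$. These standard facts can be found in [AF].

For a function $g$ on $V_d$ and $x\in A$, let $\tilde g(x)$ be the expected value of $g$ at the end of a randomization phase started at $x$. Put $\tilde g=0$ on $V_{d-1}\setminus A$, and define
$$(R_dg)(x)=\frac{n_{d-1}\,\mathrm{dn}(x)}{m_d}\,\tilde g(x).$$
The distribution $\pi$ is stationary, and one step from $\pi$ is uniform on $V_d$. Therefore
$$\operatorname{av}_{d-1}(R_dg)=\pi(\tilde g)=\operatorname{av}_d(g).\tag{1}$$

We use the usual unbiased weighting of a particle system [DM04]. Let $\xi_d^1,\dots,\xi_d^B$ be the particles after stage $d$, and let $\mathcal F_d$ be the history up to then. Define
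$$W_0=1,\qquad W_d=W_{d-1}\,\frac{n_{d-1}}{m_dB}\sum_i\mathrm{dn}(\xi_{d-1}^i),\qquad \nu_d(g)=\frac{W_d}{B}\sum_ig(\xi_d^i).$$
After a failure, $W_d$ and $\nu_d$ are zero. The history $\mathcal F_{d-1}$ determines $W_d$, and given it the $\xi_d^i$ are independent and identically distributed. The definitions and (1) give
$$\mathbb E[\nu_d(g)\mid\mathcal F_{d-1}]=\nu_{d-1}(R_dg),\qquad \mathbb E\,\nu_d(g)=\operatorname{av}_d(g),\qquad \mathbb EW_d=1.\tag{2}$$

The main lemma reduces success to the existence of suitable bounded functions. It holds for every $t\ge0$ and does not use goodness.

**Lemma 4** *Let $K>0$. Suppose functions $g_d:V_d\to[0,K]$ satisfy $\operatorname{av}_0(g_0)\ge1/2$, and $g_{d-1}\le R_dg_d$ for $1\le d\le h$. If $B\ge320K(h+1)$, then with probability at least $9/10$ we have $W_d\ge1/(16K)$ for all $d$. In that case every stage is completed.*

**Proof:** Put $M_{-1}=1/2$ and $s_{-1}=1/8$, and let $\mathcal F_{-1}$ be trivial. For $d\ge0$ put
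$$M_d=\nu_d(g_d),\qquad s_d=s_{d-1}-KW_d/B .$$
Then $s_d$ is determined by $\mathcal F_{d-1}$, and $\mathbb E[M_d\mid\mathcal F_{d-1}]\ge M_{d-1}$. Let $L_d=\exp(-M_d/s_d)$ if $s_d>0$, and $L_d=0$ otherwise.

Suppose $s_d>0$. Given $\mathcal F_{d-1}$, the variable $M_d$ is a sum of $B$ independent terms $Y\in[0,\,s_{d-1}-s_d]$. Each satisfies
$$1-\exp(-Y/s_d)\ge \frac{Y}{s_d+Y}\ge \frac{Y}{s_{d-1}}.$$
It follows that
$$\mathbb E[L_d\mid\mathcal F_{d-1}]\le\exp\big(-\mathbb E[M_d\mid\mathcal F_{d-1}]/s_{d-1}\big)\le L_{d-1}.$$

So $L_d$ is a nonnegative supermartingale starting at $\exp(-4)$. It ever reaches $\exp(-1)$ with probability at most $\exp(-3)<1/20$. By (2) and Markov's inequality,
$$\Pr[s_h<1/16]\le16K(h+1)/B\le1/20.$$
Outside these two events, $KW_d\ge M_d>s_d\ge1/16$ for all $d$. $\square$

We shall build the $g_d$ backwards from $Z$. The next lemma shows that the walk flattens them at each level.

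**Lemma 5** *Assume the hypotheses of Theorem 2. Let $g:V_d\to[0,K]$ vanish outside $U_d$, with $\operatorname{av}_d(g)\le1$. Put $k=n_d/|U_d|$. Then $\pi((\tilde g-k)_+)\le1/(4h)$.*

**Proof:** Inner products are taken with respect to $\pi$. Given a function $f$ on $A$, extend it to the deeper nodes by taking the expected value of $f$ at the walk's first visit to $A$. Set it to zero on isolated nodes. This harmonic extension $\hat f$ is constant on $Z$. Summation by parts gives
$$\sum_{xy\in E(G_{d-1})}(\hat f(x)-\hat f(y))^2=m_d\,\langle f,(I-P)f\rangle.\tag{3}$$
The harmonic extension minimizes the left side among extensions constant on $Z$. Extension by zero gives $m_d\langle f,f\rangle$. Hence $\langle f,Pf\rangle\ge0$, and the eigenvalues of $P$ lie in $[0,1]$.

Let $\psi$ be the indicator of $\{\tilde g>k\}$, and let $\phi$ be the harmonic extension of $P^t\psi$. Its values lie in $[0,1]$. Since $z^{2t}(1-z)\le1/(2t)$ on $[0,1]$, the sum (3) for $\phi$ is at most $m_d/(2t)$. Also
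$$|E(G_{d-1})|\le h\bar eN_d\le h\bar e\,b\,n_d.\tag{4}$$
By the Cauchy–Schwarz inequality and the choice of $t$,
$$\Phi:=\sum_{xy\in E(G_{d-1})}|\phi(x)-\phi(y)|\le\bar e\,n_d\sqrt{\frac{hb}{2t}}\le\frac{v\gamma n_d}{2}.$$

Let $c$ be a median of $\phi$ on $U_d$. Apply (E) to the sets $X_s=\{\phi>s\}$ and integrate:
$$\sum_{y\in U_d}|\phi(y)-c|=\int_0^1\min(|U_d\cap X_s|,|U_d\setminus X_s|)\,ds\le\gamma n_d+\frac\Phi v\le\frac32\gamma n_d .$$
Let $J$ be the set of edges $xy$ with $x\in V_{d-1}$ and $y\in U_d$, so that $|J|=m_d/k$. By the triangle inequality,
$$\sum_{xy\in J}|\phi(x)-c|\le\tfrac32\gamma m_d+\Phi\le2\gamma m_d.$$

Reversibility and stationarity now give
$$\langle\psi,\tilde g\rangle=\frac1{m_d}\sum_{xy\in J}\phi(x)g(y)\le c+2K\gamma,$$
$$\pi(\psi)=\pi(P^t\psi)\ge\frac1{m_d}\sum_{xy\in J}\phi(x)\ge\frac ck-2\gamma .$$
Since $k\le b\le K$, we conclude that
$$\pi((\tilde g-k)_+)=\langle\psi,\tilde g\rangle-k\pi(\psi)\le4K\gamma=\frac1{4h}.\qquad\square$$

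**Proof of Theorem 2:** Put $g_h=(n_h/|Z|)\mathbf 1_Z$ and $g_{d-1}=\min(R_dg_d,K)$. By induction and (1), each $g_d$ takes values in $[0,K]$, vanishes outside $U_d$, and has average at most $1$.

With $k=n_d/|U_d|$, consider the function
$$\frac{n_{d-1}}{m_d}\,\min(\mathrm{dn}(x),\Delta e_d)\,\min(\tilde g_d(x),k).$$
It is at most $R_dg_d(x)$, and also at most $\Delta n_{d-1}/|U_d|\le K$. So it is at most $g_{d-1}(x)$. By (1), Lemma 5 and (D),
$$\operatorname{av}_d(g_d)-\operatorname{av}_{d-1}(g_{d-1})\le\pi((\tilde g_d-k)_+)+\frac k{m_d}\sum_{x\in U_{d-1}}(\mathrm{dn}(x)-\Delta e_d)_+\le\frac1{2h}.$$
As $\operatorname{av}_h(g_h)=1$, we get $\operatorname{av}_0(g_0)\ge1/2$, and Lemma 4 applies.

It remains to count steps. Let $T_d$ be their number in stage $d$, and let $\ell(x)$ be the mean length of a randomization phase from $x$. Then
$$\mathbb E[W_dT_d\mid\mathcal F_{d-1}]=B\,\nu_{d-1}\Big(\frac{n_{d-1}}{m_d}\,\mathrm{dn}\cdot\ell\Big).$$
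By (2), Kac's formula and (4),
$$\mathbb E[W_dT_d]=B\pi(\ell)=B\Big(1+\frac{2t|E(G_{d-1})|}{m_d}\Big)\le3h\bar e\,bBt.$$
With probability at least $9/10$, therefore, $\sum_dW_dT_d\le30h^2\bar e\,bBt$. Together with $W_d\ge1/(16K)$, this proves the theorem. $\square$

## 6 "Go with the winners" against all local algorithms

A *local algorithm* makes two kinds of queries. It may ask for a uniform node of $V_0$, or for the list of neighbors of any node it has already been shown. It succeeds when it is shown a node of $V_h$.

It may use randomness and unlimited computation, know $T$, and be told the layer of every node it sees. The definition covers simulated annealing, restarts, backtracking and population methods without crossover, when they are started from $V_0$.

**Theorem 3** *Assume Conditions 1 and 3′. For every local algorithm making at most $Q$ queries, and every $b\ge1$,*
$$\Pr[\beta(G)>b\text{ and the algorithm succeeds}]\le Q\bar e\,p^2/b .$$

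**Proof:** There are at most $p$ layers at depth $h$. Fix one of them, $Z$. It suffices to bound by $Q\bar ep/b$ the probability that $\beta(Z)>b$ and the algorithm reaches $Z$.

If $\beta(Z)>b$, let $d$ be the largest index with $|U_d|<N_d/b$. Whether a given $d$ is this index is determined by $G_d$. Condition on such a $G_d$.

If $d=0$, the algorithm can reach $Z$ only if one of its samples lies in $U_0$. This has probability at most $Q/b$.

If $d\ge1$, condition also on the algorithm's coins and samples, and on the choices made by all nodes outside $U_d$. Let $G'$ be the graph without the edges chosen by $U_d$. It is now fixed, and it has no path from $V_0$ to $U_d$ or to $Z$.

Run the algorithm on $G'$ for at most $Q$ queries, halting it if its behavior becomes undefined. Let $S$ be the set of nodes of $C_{d-1}$ whose neighbors it requests. Unless a node of $U_d$ chooses a member of $S$, the run on $G$ is identical and misses $Z$. The choices of $U_d$ are still uniform, so such a choice occurs with probability at most
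$$\frac{|U_d|\,e_d\,|S|}{|C_{d-1}|}\le\frac{(n_{d-1}/b)\,\bar e\,Q}{n_{d-1}/p}=\frac{Q\bar ep}{b}.\qquad\square$$

**Corollary 1** *Assume Conditions 1 and 3′, and suppose some local algorithm succeeds with probability $\sigma$ using $Q$ queries. Then repeated runs of GWW succeed with probability at least $\sigma-3\delta$ in $\mathrm{poly}(Q,p,h,\bar e,1/\delta)$ steps. Their parameters depend only on $Q,p,h,\bar e,\delta$.*

**Proof:** Take $b=Q\bar ep^2/\delta$. Theorem 3 gives $\Pr[\beta(G)\le b]\ge\sigma-\delta$. Run the algorithm of Theorem 1 independently $\lceil\log_5(1/\delta)\rceil$ times, stopping each run at its step bound. $\square$

## 7 Rapidly shrinking search graphs

Condition 4 says that an average solution has at least one better neighbor. By estimating $\beta(G)$ we show that about $1/(4e)$ better neighbors suffice, and that in general fewer do not. Write
$$\lambda(e)=(\sqrt e+\sqrt{e-1})^2,\qquad \rho(e)=e\lambda(e).$$

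**Theorem 4** *Let all $e_d\ge2$.*

*(a) Assume Condition 3′, and that some branch $C_0,\dots,C_h$ has $|C_d|\ge n_d/p$ for all $d$. Let $0<\epsilon\le1$, and suppose $n_{d-1}/n_d\le\rho(e_d)^{1-\epsilon}$ for all $d$. Then with probability at least $1-\delta$,*
$$\beta(G)\le(6p)^{2/\epsilon}\Big(\frac{ph\bar e}{\epsilon\delta}\Big)^{O(1)}.$$
*For fixed $\epsilon$, Theorem 1 therefore gives a polynomial number of steps.*

*(b) Let $T$ be a path, let $e_d=e$ for all $d$, and suppose $n_{d-1}/n_d\ge\rho(e)$ for all $d$. Then a local algorithm making $Q$ queries succeeds with probability at most*
$$Q\sqrt{n_h/n_0}\le Q\,\rho(e)^{-h/2}.$$

Since $\rho(e)\ge e^2$, Condition 4 is covered by part (a) with $\epsilon=1/2$. Under that condition no excursions are needed.

**Theorem 5** *Assume Condition 4, and that some branch has $|C_d|\ge n_d/p$ for all $d$. Let $B\ge160\,p(h+1)^3/\delta$. On all but a $\delta$ fraction of the graphs, GWW$(B,0)$ reaches $V_h$ within $hB$ steps with probability at least $9/10$.*

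The proof of Theorem 4 separates two cases. Either a window of consecutive levels is supercritical for percolation, or connection probabilities decay at least as the square root of the ratio of level sizes. A related dichotomy appears in Hutchcroft's work on nonunimodular percolation [Hut17]. We use no result from it.

### 7.1 Analysis

Fix a branch $C_0,\dots,C_h=Z$. A *climber* starts at a uniform node of $C_j$ and repeatedly moves to a uniform neighbor in the parent layer. For $d\le j$, let $q_{j,d}$ be its distribution on level $d$ given $G$, and let $S_{j,d}=\sum_xq_{j,d}(x)^2$. Put $E_{d,i}=e_{d+1}\cdots e_i$, with $E_{d,d}=1$.

**Lemma 6** $\displaystyle\ \mathbb ES_{j,d}\le\sum_{i=d}^j\frac1{|C_i|\,E_{d,i}}.$

**Proof:** The number $r_i=\mathbb ES_{j,i}$ is the probability that two independent climbers in the same graph coincide on level $i$. Their positions on that level are independent of the choices made by its nodes. If they coincide, they stay together with probability $1/e_i$. Otherwise they meet with probability $1/|C_{i-1}|$. Hence $r_j=1/|C_j|$ and $r_{i-1}\le r_i/e_i+1/|C_{i-1}|$. $\square$

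**Proof of Theorem 5:** For $t=0$, the functions $f_d=n_dq_{h,d}$ satisfy $f_{d-1}=R_df_d$ and have average $1$. Condition 4 gives $n_d\le n_iE_{d,i}$. So by Lemma 6,
$$\mathbb E\operatorname{av}_d(f_d^2)=n_d\,\mathbb ES_{h,d}\le p(h+1).$$
Let $K=p(h+1)^2/(2\delta)$, $g_h=\min(f_h,K)$ and $g_{d-1}=\min(R_dg_d,K)$. Then $g_d\le f_d$, and (1) gives
$$1-\operatorname{av}_0(g_0)\le\sum_d\operatorname{av}_d((f_d-K)_+)\le\frac1{4K}\sum_d\operatorname{av}_d(f_d^2).$$
The right side has mean at most $\delta/2$, so it is at most $1/2$ with probability at least $1-\delta$. Apply Lemma 4. $\square$

For Theorem 4(a), put
$$\lambda_j=\lambda(e_j),\qquad \mu_j=\frac{e_j|C_j|}{|C_{j-1}|},\qquad \eta=\frac\epsilon8,\qquad \tau=\frac\epsilon4,\qquad \theta=1-\frac\epsilon4 .$$

**Lemma 7** *Let all $e_j\ge2$, let $d<k$, and suppose $\prod_{j=d+1}^k\theta^2\mu_j\lambda_j>6$. Given $G_k$, the following holds with probability at least $1-\exp(-\tau|U_k|)$: for some $j\in[d,k]$, at least $\eta|C_j|$ nodes of $C_j$ are joined to $Z$ in $G_d$.*

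**Proof:** We construct weights and use them to control an exploration from $U_k$.

*Linear weights.* Consider nonnegative vectors $\psi=(a_{d+1},\dots,a_k,\,c_d,\dots,c_{k-1})$. Set $c_k=0$ and $w_d=c_d$, and for $d<j\le k$ set
$$w_j=e_ja_j+c_j,\qquad w_j'=(e_j-1)a_j+c_j .$$
Let $\mathcal A$ be the nonnegative linear map that replaces $a_j$ by $\theta w_{j-1}$ and $c_{j-1}$ by $\theta\mu_jw'_j$.

We claim that $\mathcal A$ has spectral radius at least $1$. Otherwise $\psi=\sum_{i\ge0}\mathcal A^i\mathbf 1$ is a positive vector with $\mathcal A\psi\le\psi$. The Cauchy–Schwarz inequality gives
$$w_jw_j'=(e_ja_j+c_j)\,(c_j+(e_j-1)a_j)\ge\lambda_ja_jc_j .$$
So for $d<j<k$ we have $a_{j+1}c_{j-1}\ge\theta^2\mu_j\lambda_ja_jc_j$. In terms of $r_j=c_{j-1}/a_j$, this reads
$$r_j\ge\theta^2\mu_j\lambda_j\,r_{j+1}.$$
At the two ends, $r_{d+1}\le1/\theta$ and $r_k\ge\theta\mu_k(e_k-1)\ge\theta\mu_k\lambda_k/6$, where we used $\lambda_k\le4e_k-2\le6(e_k-1)$. Chaining these inequalities gives $\prod_j\theta^2\mu_j\lambda_j\le6$, a contradiction.

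By the Perron–Frobenius theorem there is a nonzero $\psi\ge0$ with $\mathcal A\psi\ge\psi$. Scale it so that $\max_jw_j=\tau$.

*Nonlinear weights.* Let $F$ be the monotone map given by
$$a_j\mapsto(1-\eta)(1-\exp(-w_{j-1})),\qquad c_{j-1}\mapsto(1-\eta)\mu_j(1-\exp(-w'_j)).$$
For $0\le w\le\tau$ we have $(1-\eta)(1-\exp(-w))\ge(1-\epsilon/8)^2w\ge\theta w$. Hence $F\psi\ge\psi$, and the iterates of $\psi$ under $F$ are nondecreasing.

If one iterate has $w_{j-1}\ge\tau$, the next has $w_j\ge2\theta\tau\ge\tau$. After $k-d$ iterations we obtain a vector, again called $\psi$, with
$$F\psi\ge\psi,\qquad w_k\ge\tau.$$

*Exploration.* Initially the nodes of $U_k$ are *discovered*. When a node $x\in C_j$ is discovered, it receives the following tasks.

- If $j>d$, it gets one *up task* of weight $a_j$ for each of its chosen neighbors that is not yet known. The task reveals a random one of the unknown neighbors, and discovers it if it is new.
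- If $j<k$, it gets one *down task* of weight $c_j$. The task tests whether each undiscovered node of $C_{j+1}$ chose $x$, and discovers those that did.

A node of $U_k$, or one discovered by an up task, brings total weight $w_j$. A node discovered by a down task brings $w_j'$. We perform tasks one at a time until none is left, or until at least an $\eta$ fraction of some $C_j$ has been discovered. Every discovered node is joined to $Z$ in $G_d$.

Given the history, the chosen sets remain independent. Each is uniform subject to containing or avoiding certain discovered nodes. So before we stop, an up task discovers a new node with probability at least $1-\eta$. A down task on level $j-1$ tests at least $(1-\eta)|C_j|$ nodes, and discovers each independently with probability at least $e_j/|C_{j-1}|$.

In either case, the weight $Y$ created by a task satisfies $\mathbb E\exp(-Y)\le\exp(-f)$, where $f$ is the task's coordinate of $F\psi$. This coordinate is at least the task's own weight. Thus $\exp(-\text{total pending weight})$ is a supermartingale. It starts at no more than $\exp(-\tau|U_k|)$, and it equals $1$ if the tasks run out. The process has bounded length, so optional stopping proves the lemma. $\square$

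**Proof of Theorem 4(a):** Write $\rho_j=\rho(e_j)$, so that $11<\rho_j\le4e_j^2\le e_j^4$. Put
$$\delta'=\frac{\delta}{(h+2)^2},\qquad M=\frac{\ln(1/\delta')}{\tau},\qquad H=16\bar e^4(6p)^{2/\epsilon}.$$
For each $d$, let $k=k(d)$ be the least index with $\rho_{d+1}\cdots\rho_k>(6p)^{2/\epsilon}$, or $k=h$ if there is none. In both cases $N_d\le Hn_k$.

We have $\theta^2\ge\exp(-\epsilon)\ge\rho_j^{-\epsilon/2}$. So if $k<h$, then
$$\prod_{j=d+1}^k\theta^2\mu_j\lambda_j=\frac{|C_k|}{|C_d|}\prod_{j=d+1}^k\theta^2\rho_j\ge\frac1p\prod_{j=d+1}^k\rho_j^{\epsilon/2}>6 .$$
By Markov's inequality, Lemma 7 and a union bound, both of the following hold with probability at least $1-\delta$.

- $S_{j,i}\le\mathbb ES_{j,i}/\delta'$ for all $i\le j$.
- For every $d$ with $k(d)<h$ and $|U_{k(d)}|\ge M$, the conclusion of Lemma 7 holds.

Assume this, and fix $d$. There are two cases.

*Case 1: $k=h$ or $|U_k|\ge M$.* For some $j\in[d,k]$, at least an $\eta$ fraction of $C_j$ is joined to $Z$ in $G_d$. (If $k=h$, take $j=h$.) A climber from such a node arrives in $U_d$, so $q_{j,d}(U_d)\ge\eta$. The Cauchy–Schwarz inequality gives $|U_d|\ge\eta^2/S_{j,d}$. Lemma 6 and Condition 3′ give $\mathbb ES_{j,d}\le2p/n_k$. Therefore
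$$\frac{N_d}{|U_d|}\le\frac{2pH}{\eta^2\delta'}.$$

*Case 2: $k<h$ and $|U_k|<M$.* For $i\ge k$ we have $|C_i|\ge n_k/(pE_{k,i}^4)$. Since $|C_i|\ge|C_i|^{1/5}$, it follows that
$$|C_i|E_{k,i}\ge(n_k/p)^{1/5}E_{k,i}^{1/5}\ge(n_k/p)^{1/5}\,2^{(i-k)/5}.$$
Lemma 6 now gives $\mathbb ES_{h,k}\le8(p/n_k)^{1/5}$. As $q_{h,k}$ is supported on $U_k$,
$$M>|U_k|\ge\frac1{S_{h,k}}\ge\frac{\delta'}8\Big(\frac{n_k}p\Big)^{1/5}.$$
Thus $N_d/|U_d|\le Hn_k\le pH(8M/\delta')^5$.

Both bounds have the form claimed. $\square$

**Proof of Theorem 4(b):** Here $Z=V_h$, and an algorithm can succeed only by sampling a node of $U_0$. Put $\lambda=\lambda(e)$ and $z=\sqrt{\rho(e)}$. It suffices to prove $\mathbb E|U_0|\le n_hz^h$, because $z^h\le\sqrt{n_0/n_h}$.

We count self-avoiding paths from $V_h$ to $V_0$ according to their pattern of up and down steps. Expose the edges of a path in order. The expected number of paths with a given pattern is then at most $n_h$ times the product of these weights:

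- $1/\lambda$ for a down step, since $en_j/n_{j-1}\le1/\lambda$;
- $e-1$ for an up step that follows a down step;
- $e$ for any other up step.

A *loop* at level $j$ is a pattern that leaves level $j$ downwards and ends at its first return. Let $\omega_j$ be the total weight of these loops. A loop at level $j-1$ consists of a down step, any number of loops at level $j$, and an up step. Hence
$$\omega_h=0,\qquad \omega_{j-1}=\frac1\lambda\Big(\frac e{1-\omega_j}-1\Big).$$
This increasing recursion has the fixed point $\omega=1-e/z$, because
$$\frac{z-1}{\lambda}=\frac{\sqrt{e-1}}{\sqrt e+\sqrt{e-1}}=1-\frac ez.$$
So $\omega_j\le\omega$ for all $j$.

Cut a pattern from level $h$ to level $0$ just before each step that reaches a new level. There are $h$ pieces, each an up step followed by loops. The total weight is therefore at most $(e/(1-\omega))^h=z^h$. $\square$

The same count shows why the walks must be allowed to go deeper. Let $T$ be a path with constant degree $e$ and constant ratio $r=n_{d-1}/n_d$. At most $n_he^h$ nodes of $V_0$ have a monotone path to $V_h$. So GWW$(B,0)$ succeeds with probability at most $B(e/r)^h$, and it needs exponentially many particles once $r>e$.

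Now let $r>e^2$, and confine the walks to two levels as in Section 5 of [DI96]. Going up one level multiplies the expected number of nodes from which success is possible by at most $e\sum_{i\ge0}(e(e-1)/r)^i$. The success probability is then at most $B\,(e/(r-e^2+e))^h$, which is again exponentially small. By Theorem 4, GWW$(B,t)$ handles every constant $r<\rho(e)$, and $\rho(e)\sim4e^2$ for large $e$.

## 8 Conclusions and Future Research

In the random model of [DI96], a large basin is enough for "Go with the winners" to succeed, because the next level of random edges supplies the expansion. With balanced layers and levels that do not grow, a large basin is also necessary for every local algorithm.

Several questions remain. The exponents of $\beta$ in Theorems 1 and 3 are far apart, and we do not know the correct one. The converse uses Condition 1, and we have no characterization without it. Theorem 4(b) treats a path with constant degree. Side branches can enlarge a basin, so particular trees may tolerate faster shrinking, and it would be useful to compute their thresholds.

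Finally, our results concern layered graphs in which the nodes of a level have equally many neighbors in the previous level. Extending basin expansion beyond this setting, and verifying it for a natural optimization problem, are open.
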